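# Horizon, Energy, and Accuracy: The Sharp Cost Exponent for Polynomial Linear Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steering a continuum of linear systems with a common input is ill-conditioned, and computations with truncated Legendre-moment systems suggest that a longer horizon helps. We determine by how much. We treat every time-invariant linear ensemble that depends polynomially on one parameter and has no parameter-independent eigenvalue, with any number of states and inputs. The initial and target profiles are generated by bounded analytic functions on a smooth neighborhood of the spectrum whose boundary avoids a certain finite set. We prove that the worst-case $L^2$-cost of reaching accuracy $\epsilon$ at time $\tau\log(1/\epsilon)$ has an exact exponent $\kappa(\tau)$ in $1/\epsilon$. It is determined by an obstacle problem for weighted flags in the input space. When finite, it is approached arbitrarily closely by a regularized design on $O(\log(1/\epsilon))$ Legendre moments. For controllable ensembles, $\kappa(\tau)$ has a positive lower bound independent of $\tau$, and it grows at least linearly in $\tau$ if the spectrum meets the open right half-plane.

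## 1. Introduction

In ensemble control, one input must steer a whole family of systems, as when a pulse acts on spins with dispersed frequencies. For linear ensembles, much is known about when this is possible. There are criteria based on singular systems [9], polynomial approximation [10], and functional analysis [3], and there are numerical synthesis methods [15, 18]. Less is known about the price. Since controllability is only approximate, the required energy typically diverges as the tolerance shrinks.

Ning, Cheng, Zhang, and Li [12] showed that polynomial dependence on the parameter makes the Legendre-moment dynamics banded, and they designed controls on finite truncations. In their oscillator experiment [12, Example 3.4], the error stagnates for $T=1$, and they observe that passing to $T=3.5$ relieves the ill-conditioning. This raises a question about all design methods: which combinations of horizon, energy, and accuracy are attainable?

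The closest quantitative results concern special cases or related problems. The oscillator ensemble is governed by prolate spheroidal functions [9], whose asymptotics are classical [16]. Olshevsky [13] bounded the control energy of finite discrete-time systems using logarithmic capacity. Grabovsky and Hovsepyan [6] found exact power laws for scalar analytic continuation, which corresponds to one input and an infinite horizon.

In this paper, we answer the question at the level of exponents for time-invariant polynomial ensembles without constant eigenvalues, in the worst case over a class of analytic profiles (Theorem 2.4). The horizon is proportional to $\log(1/\epsilon)$. Overlapping spectral branches, Jordan blocks, and arbitrary polynomial input matrices are allowed. We also show that a regularized moment design approaches the optimal exponent whenever it is finite (Theorem 5.1), and we quantify the effect of the horizon (Corollary 5.2).

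For one input, the obstacle problem that appears is of a kind familiar from weighted approximation [1, 14]. With several inputs, each spectral branch constrains only certain combinations of the inputs, and these combinations are multivalued functions of frequency. Already for two inputs this resembles rational approximation of an algebraic function [5]. Our main tool is a maximum principle for fields of ultrametric norms. Three earlier ideas enter it:

- maps into buildings [7] describe the exponents of matrix-valued asymptotics, as in the WKB problem [8];
- exponential growth rates define a valued field [11];
- moving linear forms can be handled by multiplying them by large finite-dimensional function spaces, as in Steinmetz's work [17].

Section 2 formulates the problem and states the main theorem. Section 3 establishes the maximum principle, and Section 4 uses it to determine the cost. Section 5 presents the moment design, the consequences for the horizon, and examples. The linear algebra we need is collected in the appendix.

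## 2. Control Cost of Linear Ensemble Systems

Consider the ensemble
$$\frac{d}{dt}x(t,\beta)=A(\beta)x(t,\beta)+B(\beta)u(t),\qquad \beta\in K=[-1,1],\tag{2.1}$$
on $L^2(K,\mathbb C^n)$, where $A$ and $B$ are polynomial matrices of sizes $n\times n$ and $n\times m$. If all data are real, the real part of a control does at least as well as the control itself.

We assume throughout that **no number is an eigenvalue of every $A(\beta)$**. Ensemble controllability forces this, since otherwise the adjoint of the system operator has an infinite-dimensional eigenspace. The set $\Sigma$ of all eigenvalues of $A(\beta)$, $\beta\in K$, is then a finite union of nondegenerate continua.

### 2.1. Analytic Profiles

For a $\mathbb C^m$-valued function $\varphi$ holomorphic near $\Sigma$, define the profile
$$X[\varphi](\beta)=\frac1{2\pi i}\oint (z-A(\beta))^{-1}B(\beta)\varphi(z)\,dz,$$
where the contour surrounds $\Sigma$. Then $X[z^kv]=A^kBv$, and $X[g\varphi]=g(A)X[\varphi]$ for scalar $g$.

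**Definition 2.1 (Control Cost).** Let $\Omega\supset\Sigma$ be a bounded open set with smooth boundary, and let
$$\mathcal X_\Omega=\{X[\varphi]:\ \varphi\text{ holomorphic and }|\varphi|\le1\text{ on }\Omega\}.$$
The cost of accuracy $\epsilon$ at time $T$ is
$$\mathcal E(\epsilon,T)=\sup_{x_0,x_F\in\mathcal X_\Omega}\ \inf\{\|u\|_{L^2(0,T)}:\ x(0)=x_0,\ \|x(T)-x_F\|_{L^2}\le\epsilon\}.$$

**Example 2.2.** For $\dot x=\beta x+u$, the class $\mathcal X_\Omega$ is the unit ball of $H^\infty(\Omega)$. For the prototype $\dot x=\beta Ax+Bu$ of [12], with $A$ invertible and $B$ of rank $n$, every entire profile lies in a multiple of $\mathcal X_\Omega$. For any controllable ensemble, $\mathcal X_\Omega$ spans a dense subspace, by [12, Lemma 2.8].

### 2.2. Input Directions and the Obstacle Problem

Outside a finite set $Z\subset\mathbb C$, the distinct roots $\beta_j(z)$ of $\det(z-A(\beta))=0$ are locally holomorphic. Let $\mathcal M_z$ be the field of germs at $z\notin Z$ generated over $\mathbb C$ by $z$ and all the $\beta_j$. On a disk avoiding $Z$, we identify these fields by analytic continuation.

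Choose a matrix $S_j$ over $\mathbb C(z,\beta_j)$ whose rows form a Jordan basis of the left generalized eigenspace of $A(\beta_j)$ for the eigenvalue $z$. Thus $S_jA(\beta_j)=(z+J_j)S_j$, with $J_j$ constant and nilpotent. We use the same rational expressions for conjugate roots. With $\partial=d/dz$, set
$$B_j=e^{-J_j\partial}\bigl(S_jB(\beta_j)\bigr),$$
where the exponential is a finite sum. Cauchy's formula and the Leibniz rule give
$$S_j\,X[f](\beta_j(z))=\sum_l\frac{J_j^l}{l!}S_jB(\beta_j)f^{(l)}(z)=e^{J_j\partial}(B_jf).\tag{2.2}$$
So the branch $\beta_j$ sees exactly the combination $B_jf$.

We enlarge $Z$, keeping it finite, so that the following hold off $Z$: each $\beta_j'$ is nonzero; each $S_j$ is holomorphic and its rows remain a basis of the generalized eigenspace; and every matrix obtained by stacking some of the $B_j$ has constant rank.

A *gauge* on $\mathcal M_z^m$ is a function $\chi$, real on nonzero vectors and $-\infty$ at $0$, such that
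$$\chi(av)=\chi(v)\quad(a\ne0),\qquad \chi(v+w)\le\max(\chi(v),\chi(w)).$$
It amounts to a flag of subspaces $F_t=\{\chi\le t\}$ with real weights. A real number is regarded as a constant, or *scalar*, gauge. The dual gauge on rows is $\chi^*(\ell)=-\min\{\chi(v):\ell v\ne0\}$. For a subspace $W$, let $\operatorname{vol}_W\chi$ be the sum of the $\dim W$ weights of $\chi|_W$, counted with multiplicity. The distance between two gauges is $\sup_{v\neq0}|\chi(v)-\chi'(v)|$.

**Definition 2.3 (Superharmonic Gauge Field).** A *gauge field* is a family of gauges $\chi_z$ on $\mathcal M_z^m$, $z\notin Z$. It is *superharmonic* if it is continuous and, on each disk avoiding $Z$, the function $z\mapsto\operatorname{vol}_W\chi_z^*$ is subharmonic for every subspace $W$ of rows.

For $m=1$ this is ordinary superharmonicity. Given $\tau,s>0$, define the obstacle
$$p^s_z(v)=\begin{cases}s,&\text{if }B_jv\ne0\text{ for some }j\text{ with }\beta_j(z)\in K,\\ -\tau(\operatorname{Re}z)_+,&\text{for all other }v\neq0.\end{cases}$$
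The first line encodes the accuracy, and the second encodes the horizon.

**Theorem 2.4.** *Fix $\tau>0$, and let $\Omega$ be as in Definition 2.1, with $\partial\Omega\cap Z=\emptyset$.*

*(i) For each $s>0$ there is a least superharmonic gauge field $U^s\ge p^s$.*

*(ii) Put*
$$\gamma(s)=\max_{\zeta\in\partial\Omega}\Bigl(\max_vU^s_\zeta(v)+\tau(\operatorname{Re}\zeta)_+\Bigr).$$
*The equation $\kappa=\gamma(1+\kappa)$ has at most one root $\kappa\ge0$. Let $\kappa(\tau)$ be this root, or $\infty$ if there is none. Then*
$$\lim_{\epsilon\to0}\frac{\log^+\mathcal E\bigl(\epsilon,\ \tau\log(1/\epsilon)\bigr)}{\log(1/\epsilon)}=\kappa(\tau).$$

*(iii) If $\partial\Omega$ lies in the unbounded component of $\mathbb C\setminus\Sigma$, then $\kappa(\tau)<\infty$.*

## 3. A Maximum Principle for Gauge Fields

Fix a small $r>0$. On the circle $|y-z|=r$, take equally spaced nodes, whose number is a power of two and at least $r^{-2}$. The same pattern is translated to every $z$. Write $\operatorname{av}$ for the average over the nodes. For an $L$-Lipschitz function, it differs from the circle mean by at most $4Lr^3$.

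For a gauge field $\chi$, let $\mathsf M\chi(z)$ be obtained from its values at the nodes by taking midpoints in pairs, repeatedly and in a fixed order (see Appendix A). The operation $\mathsf M$ is monotone, commutes with duality and with adding constants, and satisfies
$$\operatorname{vol}_W\mathsf M\chi\le\operatorname{av}\operatorname{vol}_W\chi.\tag{3.1}$$

### 3.1. Comparison of Gauge Fields

In the next lemma, $\mathbb F_z$ is a complete valued extension of the trivially valued field $\mathcal M_z$. These extensions are again identified along disks.

**Lemma 3.1.** *Let $G\subset\{|z|\le R\}\setminus Z$ be compact, let $\theta>0$, and put $\sigma=\theta r^2/(3mR^2)$. Let $\psi$ and $p$ be gauge fields, and let $\nu$ be a field of gauges on rows over $\mathbb F_z$. Suppose that, on $G$, the fields $\psi$ and $\nu$ are continuous and $\nu\le p^*+\theta$. Suppose that at each $z\in G$, either $\nu_z\le\psi_z^*+2\theta$ or the following three conditions hold:*

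*(a) the disk $|y-z|\le r$ lies in $G$, and on it $\psi$ and $\nu$ stay within $\theta/(8m)$ of their values at $z$;*

*(b) $\psi_z\le\max(p_z,\mathsf M\psi(z)+\sigma)$;*

*(c) $\operatorname{vol}_W\nu_z\le\operatorname{av}\operatorname{vol}_W\nu+\sigma$ for each subspace $W$ on which $\nu_z\ge\psi_z^*+2\theta$.*

*Then $\nu\le\psi^*+(m+3)\theta$ on $G$.*

*Proof.* Let $D_k(z)$ be the value of the identity of $\Lambda^k\mathbb F_z^m$ in the gauge $\Lambda^k\psi_z\otimes\Lambda^k\nu_z$. Suppose $v_i,\ell_i$ are dual bases, orthogonal for $\psi_z$ and $\nu_z$, and ordered so that $d_i=\psi_z(v_i)+\nu_z(\ell_i)$ decreases. Then
$$D_k=d_1+\dots+d_k,\qquad d_1=\sup(\nu_z-\psi_z^*).$$
Such bases exist after an arbitrarily small change of $\nu_z$, and the inequalities below leave room for that change.

Put $\theta_i=(m+3-i)\theta$, and maximize
$$D_k(z)-(\theta_1+\dots+\theta_k)+\theta|z|^2/R^2$$
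over $z\in G$ and $1\le k\le m$. If the conclusion fails, the maximum exceeds $\theta$. This fact and comparison with $k\pm1$ give, at a maximizer,
$$d_k\ge\theta_k\ge3\theta,\qquad d_{k+1}\le d_k-\theta\quad(\text{if }k<m).$$
In particular, (a)–(c) hold there.

Let $Y=\operatorname{span}(v_1,\dots,v_k)$ and $W=\operatorname{span}(\ell_1,\dots,\ell_k)$. In the expansion $\sum_{|I|=k}v_I\otimes\ell_I$ of the identity, the term $I=\{1,\dots,k\}$ exceeds all others by more than $\theta/2$ at $z$. By (a), each term changes by at most $\theta/4$ on the disk. The same term therefore dominates throughout the disk, and the ultrametric inequality gives the exact identity
$$D_k(y)=\operatorname{vol}_Y\psi_y+\operatorname{vol}_W\nu_y .$$

Condition (c) applies to $W$. On $Y\setminus0$ we have $p_z\le\nu_z^*+\theta<\psi_z$, so (b) gives $\psi_z\le\mathsf M\psi(z)+\sigma$ on $Y$. Using (3.1), we obtain $D_k(z)\le\operatorname{av}D_k+(m+1)\sigma$. But $\operatorname{av}|y|^2=|z|^2+r^2$, so maximality gives $\operatorname{av}D_k\le D_k(z)-3m\sigma$. This is a contradiction. ∎

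### 3.2. An Estimate for the Cauchy–Riemann Operator

The flag of a gauge $\chi$ on $\mathcal M_z^m$ defines a holomorphic flag $F_t(y)\subset\mathbb C^m$ on any disk about $z$ avoiding $Z$. For a large parameter $\lambda$, define the norm
$$|v|_{\chi,y}=\sup_te^{\lambda t}\operatorname{dist}(v,F_t(y)),\qquad v\in\mathbb C^m .$$
It is monotone in $\chi$. Its dual norm equals $|\cdot|_{\chi^*,y}$ up to factors depending only on $m$. For a gauge field $\chi$, write $|\Phi(z)|_\chi=|\Phi(z)|_{\chi_z,z}$, and let $\|\Phi\|_\chi$ be the essential supremum of this quantity.

**Proposition 3.2.** *Let $G\subset\mathbb C\setminus Z$ be compact and let $L,\eta>0$. The following holds for all sufficiently small $r$. If $p\le\psi$ are locally $L$-Lipschitz gauge fields with $\psi\le\max(p,\mathsf M\psi+4Lr^3)$ wherever $\mathsf M\psi$ is defined, then for all large $\lambda$,*
$$\|\Phi\|_\psi\le e^{\eta\lambda}\max\bigl(\|\bar\partial\Phi\|_\psi,\ \|\Phi\|_p\bigr)$$
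*for every continuous $\Phi$ supported in $G$ with $\bar\partial\Phi\in L^\infty$.*

*Proof.* Put $\theta=\eta/(m+4)$. Choose $\rho>0$ with $5L\rho<\theta$ and $10\rho<\operatorname{dist}(G,Z)$, and put $L'=L+2\eta/\rho$. Let $G'\subset\{|z|\le R\}$ be the closed $2\rho$-neighborhood of $G$. With $\sigma$ as in Lemma 3.1, take $r$ so small that
$$2r<\rho,\qquad 8mL'r<\theta,\qquad 4mL'r^3<\sigma.$$

If the claim fails, there are a sequence $\lambda\to\infty$ and functions $\Phi=\Phi_\lambda$ with
$$\|\Phi\|_\psi=e^{\eta\lambda},\qquad\|\bar\partial\Phi\|_\psi\le1,\qquad\|\Phi\|_p\le1 .$$
All limits in $\lambda$ below are taken along a fixed free ultrafilter. We construct a field $\nu$ that contradicts Lemma 3.1.

*Step 1: the valued field.* View $\mathcal M_z$ as the function field of a compact Riemann surface. Let $\mathcal A_q$ consist of the functions whose poles lie above $Z\cup\{\infty\}$ and have order at most $q$, and put $\mathcal A=\bigcup_q\mathcal A_q$. By the Riemann–Roch theorem, $\dim\mathcal A_q$ is an increasing affine function of $q$ for large $q$.

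Let $\mathcal R$ be the ring of sequences $a=(a_\lambda)$ that stay in one $\mathcal A_q$ and satisfy
$$[a]:=\lim\lambda^{-1}\log\|a_\lambda\|<\infty .$$
The choice of norm on $\mathcal A_q$ is immaterial. Since $\mathcal A$ has no zero divisors, compactness of unit spheres gives $[ab]=[a]+[b]$. Let $\mathbb F_z$ be the completed fraction field of $\mathcal R/\{a:[a]=-\infty\}$. It contains $\mathcal M_z$ with the trivial valuation.

For a gauge $\chi$ on $\mathcal M_z^m$ and a row $\ell\in\mathcal R^m$, we claim that
$$|\ell_\lambda(y)v|\le e^{\lambda(\chi^*(\ell)+o(1))}|v|_{\chi,y}\qquad\text{uniformly for }|y-z|\le3\rho.\tag{3.2}$$
Choose a holomorphic frame $e_i$ on $|y-z|<4\rho$ adapted to the flag, with weights $t_i$. Then $|\sum c_ie_i(y)|_{\chi,y}$ is comparable to $\max|c_i|e^{\lambda t_i}$. Each $e_i$ is a meromorphic combination of vectors $w\in\mathcal A^m$ with $\chi(w)\le t_i$, and these satisfy $[\ell w]\le\chi^*(\ell)+t_i$. This bounds $\ell_\lambda e_i$ on a circle free of poles, and the maximum principle gives (3.2).

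*Step 2: the limiting gauge.* For $z$ within $3\rho$ of $G$ and $\ell\in\mathcal R^m$, set
$$\nu_z(\ell)=\max\Bigl\{\psi_z^*(\ell)+\theta,\ \ \lim\frac1\lambda\log\sup_{|w|\le\rho}|(\ell_\lambda\Phi)(z+w)|e^{-\lambda L'|w|}\Bigr\}.$$
Call the first entry the floor. By (3.2), a point $w$ contributes at most $p_z^*(\ell)$, and also at most $\psi_z^*(\ell)+\eta-2\eta|w|/\rho$. Hence $\nu\le p^*+\theta$ and $\nu\le\psi^*+\eta$. Points with $\rho/2\le|w|\le2\rho$ contribute less than the floor. So the radius $\rho$ may be replaced by any radius in that range, and consequently $\nu$ is locally $L'$-Lipschitz.

Taking Cauchy transforms in an adapted frame gives a function $\tilde\Phi$, holomorphic on $|y-z|<3\rho$, with
$$|\Phi(y)-\tilde\Phi(y)|_{\psi_z,y}\le Ce^{3L\rho\lambda}.$$
Since $4L\rho<\theta$, this difference stays below the floor at all base points within $\rho$ of $z$. At those points we may compute $\nu$ with $\tilde\Phi$.

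Clearly $\nu_z(a\ell)\le[a]+\nu_z(\ell)$, with equality if $\nu_z(\ell)$ equals its floor. Otherwise, the maximizing points for $\ell_\lambda\tilde\Phi$ converge to some $w_0$. Also, when $[a]$ is finite, $a_\lambda/\|a_\lambda\|$ converges to some $a_0\ne0$. Apply the maximum principle to $\ell_\lambda\tilde\Phi$ on arbitrarily small circles about $z+w_0$ on which $a_0$ has no zero. This gives equality again. Thus $\nu_z$ extends to a gauge on rows over $\mathbb F_z$.

*Step 3: condition (c).* Suppose $\nu_z\ge\psi_z^*+2\theta$ on a subspace $W$. Sufficiently small perturbations of a basis do not change ultrametric values, so we may assume that $W$ has a basis $\ell_1,\dots,\ell_k\in\mathcal R^m$. For $|y-z|\le2r$, the floor is inactive on $W$. Define Hermitian forms on $\mathcal A_q^k$ by
$$Q_y(a)=\int_{|w|<\rho}\Bigl|\Bigl(\sum_ia_i\ell_{i,\lambda}\tilde\Phi\Bigr)(y+w)\Bigr|^2e^{-2\lambda L'|w|}\,dA(w).$$
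The mean value inequality on disks of radius $1/\lambda$ shows that
$$\lim\frac1{2\lambda}\log Q_{y_\lambda}(a_\lambda)=\nu_y\Bigl(\sum_i a_i\ell_i\Bigr)\tag{3.3}$$
whenever $y_\lambda\to y$ and $a\in\mathcal R^k$ takes values in $\mathcal A_q^k$. Since (3.3) holds for all such sequences, bounds on its right side give uniform bounds on the forms. In particular, the forms are positive definite, and
$$Q_y\le e^{2\lambda(L'|y-y'|+o(1))}Q_{y'}.\tag{3.4}$$

The Gram determinant $\det Q_y$ is the squared norm of a holomorphic function of $y$ with values in an exterior power of $L^2$. Hence
$$\Gamma_q(y)=\lim\frac1{2\lambda}\log\frac{\det Q_y}{\det Q_z}$$
is subharmonic, the limit being uniform by (3.4).

Fix $y$ and $\epsilon'>0$. Choose a basis $\ell_1',\dots,\ell_k'$ of $W$ that is orthogonal up to $\epsilon'$ for both $\nu_y$ and $\nu_z$. After approximating and clearing denominators, each $\ell_i'$ is a combination of the $\ell_j$ whose coefficients are sequences in one $\mathcal A_{q_0}$.

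The combinations $\sum a_i\ell_i'$ with $a_i\in\mathcal A_{q-q_0}$ form a subspace of $\mathcal A_q^k$ whose codimension is bounded independently of $q$. On this subspace, (3.3) shows that $Q_y$ equals $\sum\|a_i\|^2e^{2\lambda\nu_y(\ell_i')}$ up to a factor $e^{O(\epsilon'\lambda)}$, and likewise for $Q_z$. By eigenvalue interlacing and (3.4), restriction to this subspace changes $\Gamma_q(y)$ by an amount bounded independently of $q$. Letting $q\to\infty$ and then $\epsilon'\to0$, we find
$$\Gamma_q(y)/\dim\mathcal A_q\longrightarrow\operatorname{vol}_W\nu_y-\operatorname{vol}_W\nu_z .$$
By bounded convergence, $\operatorname{vol}_W\nu_y$ is subharmonic. It is also $mL'$-Lipschitz, so (c) holds.

*Step 4: the contradiction.* At points of $G'$ farther than $\rho$ from $G$, the gauge $\nu$ equals its floor. At all other points, (a)–(c) hold. Lemma 3.1 gives $\nu\le\psi^*+\eta-\theta$.

Now choose $z_\lambda\to z$ with $|\Phi(z_\lambda)|_\psi\ge e^{\eta\lambda}/2$. Since the local ring at $z$ is a discrete valuation ring, $\psi_z^*$ has an orthogonal basis of rows in $\mathcal A^m$ whose values at $z$ are independent. For one of these rows,
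$$|\ell\Phi(z_\lambda)|\ge e^{\lambda(\psi_z^*(\ell)+\eta-o(1))}.$$
Thus $\nu_z(\ell)\ge\psi_z^*(\ell)+\eta$, a contradiction. ∎

## 4. Control Cost Analysis

To a control $u$ associate $f(z)=\int_0^Te^{zt}u(T-t)\,dt$. These functions form a Hilbert space $\mathcal H_T$ with $\|f\|=\|u\|$, and
$$x(T)=e^{TA}x_0+X[f],\qquad |f(z)|\le\sqrt T\,e^{T(\operatorname{Re}z)_+}\|f\|.\tag{4.1}$$
Let $T=\tau\lambda+O(1)$. We first determine the interpolation cost
$$\mathcal N_\lambda(\zeta,v)=\inf\{\|f\|+e^{s\lambda}\|X[f]\|:\ f\in\mathcal H_T,\ f(\zeta)=v\}.$$
Replacing $(\lambda,\tau)$ by $(s\lambda,\tau/s)$, we take $s=1$ until Subsection 4.3.

### 4.1. Approximation of the Obstacle Problem

For $0<\delta\le1$, put $B_0=I$, $d_0=\operatorname{dist}(z,Z)$, and $d_j=\operatorname{dist}(\beta_j(z),K)$ for $j\ge1$. Define
$$t_j=\min\bigl(1,(2-d_j/\delta)_+\bigr),\qquad h_j=t_j-(1-t_j)\tau(\operatorname{Re}z)_+,$$
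and thicken the obstacle to
$$\tilde p_z(v)=\max\{h_j(z):\ j\ge0,\ B_jv\ne0\}.$$
This field is Lipschitz, lies between $p^1$ and $1$, and equals $1$ within $\delta$ of $Z$. Fix $R_0$, independent of $\delta$, so that all $t_j$ vanish for $|z|\ge R_0$. By the constant-rank property,
$$|v|_{\tilde p_z,z}\asymp\max_{j\ge0}e^{\lambda h_j(z)}|B_j(z)v|\tag{4.2}$$
on compact subsets of $\mathbb C\setminus Z$, uniformly in $\lambda$.

**Lemma 4.1.** *(i) Let $\eta,R>0$. For small $\delta$ and then large $\lambda$, the bound $\|f\|+e^\lambda\|X[f]\|\le1$ implies $|f(z)|_{\tilde p}\le e^{\eta\lambda}$ whenever $|z|\le R$ and $d_0\ge2\delta$.*

*(ii) If $|f(z)|_{\tilde p}\le1$ for $|z|\le R_0$, then $\|X[f]\|\le C_\delta e^{-\lambda}$.*

*Proof.* (i) The profile $X[f]$ is entire in $\beta$, and it is bounded by $e^{C\lambda}$ on each fixed Bernstein ellipse. Its $k$th Legendre moment is therefore at most $\min(e^{-\lambda},e^{C\lambda}4^{-k})$. Within $3\delta$ of $K$, the $k$th normalized Legendre polynomial is at most $\sqrt{k+1}\,e^{Ck\sqrt\delta}$. Summing, we get $|X[f]|\le e^{-\lambda(1-\eta/2)}$ there.

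Inverting $e^{J_j\partial}$ in (2.2) and using Cauchy estimates gives $|B_jf|\le C_\delta e^{-\lambda(1-\eta/2)}$ wherever $t_j>0$ and $d_0\ge2\delta$. The terms of (4.2) with $t_j=0$ are bounded by (4.1).

(ii) Near any $\beta_0\in K$, split the contour defining $X[f]$ into small circles about the eigenvalues of $A(\beta_0)$. Around an eigenvalue in $Z$, we have $|f|\le e^{-\lambda}$. Around any other eigenvalue there is a single spectral branch, and $t_j=1$ nearby. Its contribution is $O(e^{-\lambda})$ by (2.2), (4.2), and Cauchy estimates. Compactness of $K$ completes the proof. ∎

We next construct a barrier. The function
$$-\tau(\operatorname{Re}z)_++M\log\max_\pm|z\pm R_1|\tag{4.3}$$
is superharmonic when $M>0$ and $R_1\ge2M/\tau$. Indeed, it is harmonic off the imaginary axis, and its normal derivative jumps by $2MR_1/(R_1^2+y^2)-\tau\le0$ at $iy$. Hence, for $R_1$ large,
$$b(z)=\min\Bigl\{1,\ -\tau(\operatorname{Re}z)_++\log\frac{\max_\pm|z\pm R_1|}{|z|}\Bigr\}$$
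is Lipschitz and superharmonic, equals $1$ for $|z|\le R_0$, and satisfies
$$\tilde p\le b\le-\tau(\operatorname{Re}z)_++\log(1+R_1/|z|).\tag{4.4}$$

Let $L$ be a common Lipschitz constant of $\tilde p$ and $b$, and let $r<\delta/2$. Starting from $b$, iterate
$$\chi\longmapsto\max(\tilde p,\ \mathsf M\chi-4Lr^3),$$
keeping the value $1$ within $r$ of $Z$. The first iterate is at most $b$, so the iterates decrease. They remain locally $L$-Lipschitz. Their limit $\tilde U$ satisfies
$$\tilde p\le\tilde U\le b,\qquad \tilde U\le\max(\tilde p,\mathsf M\tilde U),\qquad \tilde U^*\le\mathsf M\tilde U^*+4Lr^3.\tag{4.5}$$

### 4.2. Asymptotics of the Interpolation Cost

**Theorem 4.2.** *Let $E\subset\mathbb C\setminus Z$ be compact and let $\eta>0$. For all small $\delta$, then all small $r$ with any admissible number of nodes, and then all large $\lambda$,*
$$e^{-\eta\lambda}|v|_{\tilde U_\zeta,\zeta}\le\mathcal N_\lambda(\zeta,v)\le e^{\eta\lambda}|v|_{\tilde U_\zeta,\zeta}\qquad(\zeta\in E,\ v\in\mathbb C^m).$$

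*Proof.* It suffices to prove this with $7\eta$ in place of $\eta$, for $\eta<1$. We choose $R$ large depending on $E$ and $\eta$, and then $\delta$ small. Let $\alpha$ be a smooth cutoff that equals $1$ on $\{|z|\le R,\ d_0\ge\delta\}\supset E$ and is supported in $G=\{|z|\le2R,\ d_0\ge\delta/2\}$.

*Lower bound.* Let $\|f\|+e^\lambda\|X[f]\|\le1$, and set
$$g(z)=\prod_{z_i\in Z}\Bigl(\frac{z-z_i}{3R}\Bigr)^{\lceil\eta'\lambda\rceil}.$$
Then $|g|\le1$ on $G$. Choose $\eta'>0$ so small that $|g|\ge e^{-\eta\lambda}$ on $E$. For small $\delta$, (4.1) gives $|gf|\le e^{-\lambda}$ within $2\delta$ of $Z$. By Lemma 4.1(i), $|gf|_{\tilde p}\le e^{\eta\lambda}$ on all of $G$.

On the support of $\bar\partial\alpha$ we have $\tilde U\le\tilde p+\eta$, by (4.4). Proposition 3.2, applied to $\Phi=\alpha gf$ with $\psi=\tilde U$ and $p=\tilde p$, now yields $|f(\zeta)|_{\tilde U}\le e^{5\eta\lambda}$.

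*Upper bound.* Define a Hilbert norm on $\mathcal H_T$ by
$$\|f\|_\sharp^2=T\int_{|\operatorname{Re}z|<1/T}|f|^2\,dA+\int_{|z|<R_0+1}\sum_{j\ge0}e^{2\lambda h_j}|B_jf|^2\,dA,$$
omitting the terms $j\ge1$ within $\delta/2$ of $Z$. Plancherel's theorem gives $\|f\|\le C\|f\|_\sharp$. The mean value inequality at scale $1/\lambda$, with (4.1) and (4.2), gives $|f(z)|_{\tilde p}\le e^{o(\lambda)}\|f\|_\sharp$ on bounded sets. By Lemma 4.1(ii),
$$\|f\|+e^\lambda\|X[f]\|\le e^{o(\lambda)}\|f\|_\sharp .$$
By duality, it therefore suffices to show that any row $\xi$ satisfying $|\xi f(\zeta)|\le\|f\|_\sharp$ for all $f$ obeys $|\xi|_{\tilde U_\zeta^*,\zeta}\le e^{6\eta\lambda}$.

The Riesz representation gives $\xi f(\zeta)=\int\mu f\,dA$, where $\mu$ is the sum of a strip part and a disk part. Apply the preceding bounds to the representing function. They show that $|\mu|_{\tilde p^*}\le e^{o(\lambda)}$, and that the strip part has $L^2$- and $L^\infty$-norms at most $e^{o(\lambda)}$. Define
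$$\Phi(z)=\xi+(z-\zeta)\int\frac{\mu(w)}{w-z}\,dA(w).$$
Then $\Phi$ is continuous, $\Phi(\zeta)=\xi$, and $\bar\partial\Phi=-\pi(z-\zeta)\mu$. Since $\tilde U^*\le\tilde p^*$, we get $|\bar\partial\Phi|_{\tilde U^*}\le e^{o(\lambda)}$ on $G$. It remains to bound $\Phi$ where $\bar\partial\alpha\ne0$.

Testing against fixed functions in $\mathcal H_1$ gives $|\xi|\le Ce^\lambda$. Hence $|\Phi|\le e^{\lambda+o(\lambda)}$ on $G$. Within $\delta$ of $Z$, where $\tilde U^*=-1$, this says that $|\Phi|_{\tilde U^*}\le e^{o(\lambda)}$.

Now let $R\le|z|\le2R$. If $g$ is a scalar function in $\mathcal H_T$ with $g(\zeta)=0$, then $(g(w)-g(z))/(w-z)$ also lies in $\mathcal H_T$. Testing $\mu$ against it gives
$$g(z)\Phi(z)=(z-\zeta)\int\frac{g(w)\mu(w)}{w-z}\,dA(w).\tag{4.6}$$
Take $k=\lceil\eta\lambda\rceil$ and
$$g(w)=e^{tw}\,\frac{e^{w/R}-1}{w}\Bigl(\frac{e^{w/R}-e^{\zeta/R}}{3}\Bigr)^k,$$
with $t=0$ if $\operatorname{Re}z\le0$ and $t=T-(k+1)/R$ otherwise. For large $R$, we have $g\in\mathcal H_T$ and $\|g\|\le1$. On $|w|\le R_0+1$,
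$$|g|\le e^{T(R_0+1)}(C/R)^k\le e^{-\lambda}.$$
The right side of (4.6) is thus at most $e^{o(\lambda)}$.

On the other hand, $|e^w-1|\ge1-e^{-1}$ for $1\le|w|\le2$. So $|e^{z/R}-e^{\zeta/R}|\ge1/2$, and
$$|g(z)|\ge(4R)^{-1}6^{-k}e^{T(\operatorname{Re}z)_+-2(k+1)}.$$
As $\tilde U^*\le\tau(\operatorname{Re}z)_+$, we obtain $|\Phi(z)|_{\tilde U^*}\le e^{4\eta\lambda}$.

Altogether, $\|\bar\partial(\alpha\Phi)\|_{\tilde U^*}\le e^{5\eta\lambda}$. Apply Proposition 3.2 to rows, with $\psi=\tilde U^*$ and $p=\psi-1$. The term $\|\alpha\Phi\|_p=e^{-\lambda}\|\alpha\Phi\|_\psi$ is absorbed, and the bound on $\xi=\Phi(\zeta)$ follows. ∎

**Proposition 4.3.** *As $\delta\to0$, with $r$ small enough in terms of $\delta$, the fields $\tilde U$ converge locally uniformly off $Z$ to the least superharmonic gauge field $U\ge p^1$. Moreover, let $R>R_0$, and let $H$ be a superharmonic gauge field with $H\ge p^1$ on $|z|\le R$ and $H\ge b$ on $|z|=R$. Then $H\ge U$ on $|z|\le R$.*

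*Proof.* Let $\chi$ be a gauge on $\mathcal M_z^m$ and let $v\in\mathcal M_z^m$. For all $y\ne z$ close to $z$, we have $\lambda^{-1}\log|v(y)|_{\chi,y}\to\chi(v)$. Using Lipschitz continuity and letting $y\to z$, we see that any two fields admissible in Theorem 4.2 differ by at most $2\eta$ in the interior of $E$. Hence the fields converge to a continuous $U\ge p^1$.

By (3.1) and (4.5),
$$\operatorname{vol}_W\tilde U^*\le\operatorname{av}\operatorname{vol}_W\tilde U^*+4mLr^3.$$
Integrate against a nonnegative test function, divide by $r^2$, and pass to the limit with $Lr\to0$. This shows that $U$ is superharmonic.

Given $H$ and $\theta>0$, put
$$H'=H+\theta+\theta\sum_{z_i\in Z}\log\frac{2R}{|z-z_i|}.$$
Then $H'\ge1$ near $Z$, and $H'\ge b$ near $|z|=R$. By uniform continuity away from $Z$, also $H'\ge\tilde p$ on $|z|\le R$ for small $\delta$.

Apply Lemma 3.1 on $\{|z|\le R,\ d_0\ge\delta/2\}$, with $\mathbb F_z=\mathcal M_z$, $\psi=\tilde U$, $p=\tilde p$, and $\nu=H'^*$. Near the boundary, $\nu\le\psi^*$. Elsewhere, (a) and (b) hold for small $r$, and (c) holds once there are sufficiently many nodes. We get $\tilde U\le H'+(m+3)\theta$, and hence $U\le H$.

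Finally, if $H\ge p^1$ everywhere, apply this result to $H+\log(1+R_1/R)$ and let $R\to\infty$. ∎

### 4.3. Proof of Theorem 2.4

Part (i) follows from Proposition 4.3 by scaling. Write $\bar U^s(\zeta)=\max_vU_\zeta^s(v)$. We have shown that
$$\lambda^{-1}\log\max_{|v|=1}\mathcal N_\lambda(\zeta,v)\longrightarrow\bar U^s(\zeta)\tag{4.7}$$
locally uniformly off $Z$. Set $\lambda=\log(1/\epsilon)$, $T=\tau\lambda$, and
$$\mathcal J_\lambda=\sup_{x_0,x_F\in\mathcal X_\Omega}\ \inf_u\bigl(\|u\|+e^{s\lambda}\|x(T)-x_F\|\bigr).$$
We claim that
$$\lambda^{-1}\log(1+\mathcal J_\lambda)\longrightarrow\gamma(s).\tag{4.8}$$
For $x_0=X[\varphi_0]$ and $x_F=X[\varphi_F]$, the terminal error is $X[f-\varphi]$, where $\varphi=\varphi_F-e^{Tz}\varphi_0$.

*Upper bound in (4.8).* Take a contour $\Gamma\subset\Omega$ close to $\partial\Omega$. For $\zeta\in\Gamma$, let $\Pi_\zeta$ be the matrix whose $i$th column minimizes $\|f\|^2+e^{2s\lambda}\|X[f]\|^2$ subject to $f(\zeta)=e_i$. Put
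$$f(z)=\frac1{2\pi i}\int_\Gamma\frac{\varphi_F(\zeta)-e^{Tz}\varphi_0(\zeta)-\Pi_\zeta(z)\varphi(\zeta)}{\zeta-z}\,d\zeta .$$
The numerator has the form $\int_{[0,T]}e^{zt}\,d\mu(t)$ and vanishes at $z=\zeta$. The quotient is therefore the transform of
$$t\longmapsto\int_{[0,t]}e^{\zeta(t'-t)}d\mu(t')=-\int_{(t,T]}e^{\zeta(t'-t)}d\mu(t').$$
Depending on the sign of $\operatorname{Re}\zeta$, one of these two expressions shows that this function is bounded by the total variation of $\mu$. Hence $f\in\mathcal H_T$, and
$$\|f\|\le CT\bigl(1+\max_\Gamma\|\Pi_\zeta\varphi(\zeta)\|\bigr).$$
By Cauchy's formula,
$$X[\varphi-f]=\frac1{2\pi i}\int_\Gamma(\zeta-A)^{-1}X[\Pi_\zeta\varphi(\zeta)]\,d\zeta .$$
Since $|\varphi(\zeta)|\le2e^{T(\operatorname{Re}\zeta)_+}$, the upper bound follows from (4.7) on letting $\Gamma$ approach $\partial\Omega$.

*Lower bound in (4.8).* Take $\zeta\notin\overline\Omega$ near a point where $\gamma(s)$ is attained. Let $|v|=1$ and $c=\operatorname{dist}(\zeta,\Omega)$. By making one of the two profiles zero, we can arrange that
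$$\varphi(z)=\frac{c\,e^{tz}v}{\zeta-z},$$
with $t=0$ if $\operatorname{Re}\zeta\le0$ and $t=T$ otherwise. Let $g$ be the transform of a fixed smooth function supported in $(0,1)$, with $g(\zeta)=1$. For any $f\in\mathcal H_T$, the function $F=(\zeta-z)g\,(\varphi-f)$ lies in $\mathcal H_{T+1}$ and satisfies
$$F(\zeta)=ce^{t\zeta}v,\qquad\|F\|\le C(1+\|f\|),\qquad\|X[F]\|\le C\|X[\varphi-f]\|.$$
Now (4.7), for the horizon $T+1$, gives the lower bound.

*The equation for $\kappa$.* Put $a(s)=s-\gamma(s)$, so that $a(1)\le1$. For $s'>s$, minimality gives $U^s\le U^{s'}\le U^s+s'-s$. Thus $a$ is continuous.

Choose a large disk containing $\overline\Omega$, on whose boundary the barrier for $s'$ is at most $-\tau(\operatorname{Re}z)_++(s'-s)/2$. For $t>1$ sufficiently close to $1$, the superharmonic field $s'-ts+tU^s$ dominates both this expression and $p^{s'}$ on the disk. By Proposition 4.3, it dominates $U^{s'}$ there. Consequently $a(s')\ge ta(s)$.

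It follows that $a(s)=1$ has at most one root $s=1+\kappa\ge1$. Moreover, $a<1$ on $[1,1+\kappa)$ and $a>1$ beyond the root.

If $s>1+\kappa$, then $\mathcal J_\lambda<e^{(s-1)\lambda}$ for large $\lambda$, by (4.8). This gives controls with error at most $\epsilon$ and norm at most $\epsilon^{1-s}$. If $1\le s<1+\kappa$, then the bound $\mathcal E\le\epsilon^{1-s}$ would give $\mathcal J_\lambda\le2e^{(s-1)\lambda}$, which (4.8) excludes for all large $\lambda$. This proves (ii).

*Finiteness.* Let $V=\int\log|z-w|\,d\mu_\Sigma(w)$, where $\mu_\Sigma$ is the equilibrium measure of $\Sigma$. Since $\Sigma$ is a finite union of nondegenerate continua, $V$ is continuous and equals a constant $V_0$ on $\Sigma$. It exceeds $V_0$ in the unbounded complementary component [14]. By (4.3), for large $R_1$ the function
$$-\tau(\operatorname{Re}z)_++M\bigl(\log(2\max_\pm|z\pm R_1|)-V(z)\bigr)$$
is a superharmonic majorant of $p^s$, with $s=M(\log(2R_1)-V_0)-\tau R_0$. Hence
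$$a(s)\ge M\min_{\zeta\in\partial\Omega}\bigl(V(\zeta)-V_0-\log(1+|\zeta|/R_1)\bigr)-\tau R_0 .$$
Under the hypothesis of (iii), this exceeds $1$ when $M$ and then $R_1$ are large. ∎

## 5. Ensemble Control Design via Regularized Moment Systems

### 5.1. A Design with the Optimal Exponent

Let $(\hat A,\hat B)$ be the Legendre-moment system of [12], and let $(\hat A_N,\hat B_N)$ be its truncation to the first $N$ vector moments. Let $\mathcal W_N$ be the controllability Gramian of the truncation on $[0,T]$, and let $\bar x_0,\bar x_F$ be the truncated moment vectors of the profiles. In place of exact steering, we use the standard penalized control [4]
$$u(t)=\hat B_N^*e^{(T-t)\hat A_N^*}\bigl(\mathcal W_N+\epsilon^{2s}I\bigr)^{-1}\bigl(\bar x_F-e^{T\hat A_N}\bar x_0\bigr).\tag{5.1}$$

**Theorem 5.1.** *In the setting of Theorem 2.4, suppose $\kappa(\tau)<\kappa'<\infty$. Put $s=1+\kappa'$ and $T=\tau\log(1/\epsilon)$. There is a constant $C$ such that, for all small $\epsilon$, all $N\ge C\log(1/\epsilon)$, and all $x_0,x_F\in\mathcal X_\Omega$, the control (5.1) applied to the full ensemble gives*
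$$\|x(T)-x_F\|\le\epsilon,\qquad\|u\|\le\epsilon^{-\kappa'}.$$

*Proof.* By bandedness [12, Proposition 2.6], $\hat A^k\hat B=\hat A_N^k\hat B_N$ as long as $k\deg A+\deg B<N$. Comparing Taylor series gives
$$\|e^{t\hat A}\hat B-e^{t\hat A_N}\hat B_N\|\le Ce^{CT-cN},\qquad 0\le t\le T.$$
Profiles in $\mathcal X_\Omega$ are holomorphic and uniformly bounded on a fixed neighborhood of $K$, so their moments decay geometrically. Cutting $x_0$ at degree $N/2$, the same argument bounds the error in the free motion.

Thus, for $N\ge C\lambda$ and any control $u$, the true and truncated terminal residuals differ by at most $e^{-s\lambda}(1+\|u\|)$. The control (5.1) minimizes $\|u\|^2$ plus $e^{2s\lambda}$ times the squared truncated residual. Therefore it satisfies
$$\|u\|+e^{s\lambda}\|x(T)-x_F\|\le C(1+\mathcal J_\lambda).$$
The result follows from (4.8), since $\gamma(s)<\kappa'$. ∎

### 5.2. The Effect of Extending the Horizon

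If $p^s$ is scalar, as it is for $m=1$, then so is $U^s$. Indeed, for a nonzero row $\ell$, the minimum of $-(U^s)^*$ over the finitely many continuations of $\ell$ is a scalar superharmonic majorant of $p^s$. It therefore dominates $U^s$, and at any given point we can choose $\ell$ to select the smallest weight.

Let $\omega(z)$ be the probability that planar Brownian motion started at $z$ reaches $\Sigma$ no later than the imaginary axis. Put $\omega_*=\sup_{\partial\Omega}\omega$.

**Corollary 5.2.** *In the setting of Theorem 2.4, suppose that (2.1) is ensemble controllable.*

*(i) For every $\tau$, we have $\kappa(\tau)\ge\omega_*/(m-\omega_*)>0$.*

*(ii) If $\Sigma$ meets the open right half-plane, then $\kappa(\tau)\ge c\tau$ for a constant $c>0$.*

*(iii) Suppose that $m=1$, that $\overline\Omega$ lies in the open left half-plane, and that $\partial\Omega$ lies in the unbounded component of $\mathbb C\setminus\Sigma$. Then $\kappa(\tau)=\omega_*/(1-\omega_*)$ if and only if*
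$$\tau\ge\tau_*:=\frac{\max_{y\in\mathbb R}|\nabla\omega(iy)|}{1-\omega_*},$$
*where the gradient is taken from the left.*

*Proof.* No $B_j$ vanishes identically, since otherwise $(A(\beta),B(\beta))$ would be uncontrollable for all $\beta$. Consider the sum of the $m$ weights of $U^s$, plus $m\tau(\operatorname{Re}z)_+$. Off $Z$, this function is nonnegative, superharmonic in each half-plane, and at least $s+\tau(\operatorname{Re}z)_+$ on $\Sigma$.

Optional stopping now gives $m\gamma(s)\ge s\omega_*$. In case (ii) it also gives $\gamma(s)\ge c\tau$. Moreover $\omega_*>0$, because $\Sigma$ either has a nonpolar part in an open half-plane or contains a segment of the axis. Since $\kappa=\gamma(1+\kappa)$ when $\kappa$ is finite, (i) and (ii) follow.

For (iii), take $s=1/(1-\omega_*)$. Let $H$ equal $s\omega$ in the left half-plane and $-\tau\operatorname{Re}z$ in the right. The preceding argument shows that $p^s\le H\le U^s$. Comparing normal derivatives on the axis shows that $H$ is superharmonic exactly when $\tau\ge\tau_*$. In that case $U^s=H$, and $\gamma(s)=s-1$.

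If $\tau<\tau_*$, then $H$ has a convex kink along an interval of the axis. The superharmonic function $U^s$ cannot touch $H$ there. By the strong minimum principle, $U^s>s\omega$ on $\partial\Omega$. Hence $\gamma(s)>s-1$, and so $\kappa>s-1$. ∎

**Remark 5.3.** By (4.4), $\kappa(\tau)\to0$ as $\Omega$ runs through growing disks. Profiles generated by entire functions therefore cost at most $\epsilon^{-o(1)}$ for every $\tau>0$. This covers the profiles of [12, Example 3.4] and agrees with the improvement observed there. By Corollary 5.2(i), no choice of $\tau$ extends this to a whole class $\mathcal X_\Omega$.

**Example 5.4 (Ensemble of Harmonic Oscillators).** For the two-input ensemble of [12, Example 3.4], we have $\Sigma=[-i,i]$. Both branches $\beta=\pm iz$ are active on $\Sigma$, with independent $B_j$, so the obstacle is scalar. The solution is
$$U^s(z)=s-\frac\tau2\operatorname{Re}z-\frac\tau2\operatorname{Re}\int_0^z\sqrt{\frac{w^2+c^2}{w^2+1}}\,dw,$$
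where $c>1$ is determined by
$$\frac\tau2\int_1^c\sqrt{\frac{c^2-y^2}{y^2-1}}\,dy=s .$$
The integral term is defined for $\operatorname{Re}z\ge0$, with the root tending to $1$ at infinity, and is extended evenly across the imaginary axis.

To verify the formula, note that this function equals $s$ on $\Sigma$ and $0$ on $\{iy:|y|\ge c\}$. It has concave kinks on these sets and is harmonic elsewhere. Its difference from $-\tau(\operatorname{Re}z)_+$ tends to zero at infinity. The minimum principle therefore identifies it as the least superharmonic majorant.

**Example 5.5 (An Unstable Ensemble).** For $\dot x=\beta x+u$, the same verification gives
$$U^s(z)=s-\frac\tau2\operatorname{Re}\sqrt{z^2-1}-\frac\tau2\operatorname{Re}\int_1^z\sqrt{\frac{w^2+c^2}{w^2-1}}\,dw,$$
where $\sqrt{z^2-1}\sim z$ at infinity, the last term is again extended evenly, and
$$\frac\tau2\int_0^c\sqrt{\frac{c^2-y^2}{1+y^2}}\,dy=s.$$
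Here $\kappa(\tau)\to\infty$ as $\tau\to\infty$, so an excessively long horizon increases the cost.

## 6. Conclusion

For time-invariant polynomial ensembles without constant eigenvalues, a single obstacle problem determines the worst-case cost exponent for analytic profiles over logarithmic horizons. It applies to any number of inputs. When the exponent is finite, logarithmically many Legendre moments suffice to approach it, once the truncated steering problem is regularized. The result does not quantify the lower-order terms, and individual profiles may be cheaper than the worst case. Time-varying and multiparameter ensembles are not covered.

## Appendix A. Gauges over Valued Fields

Let $\mathbb F$ be a complete non-Archimedean valued field, and write $[a]$ for the logarithm of the absolute value. A gauge on $\mathbb F^m$ is the logarithm of an ultrametric norm. Its dual is $\chi^*(\ell)=\sup_{v\ne0}([\ell v]-\chi(v))$. A basis $e_i$ is *orthogonal* if
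$$\chi\Bigl(\sum a_ie_i\Bigr)=\max_i\bigl([a_i]+\chi(e_i)\bigr).$$
We use three facts from [2].

- Over a trivially valued field, every gauge has an orthogonal basis (Example 1.11).
- In general, gauges with an orthogonal basis are dense (Theorem 1.19).
- Two gauges that each have an orthogonal basis have a common one (Proposition 1.14).

Gauges induce gauges on exterior powers and tensor products. The induced bases are orthogonal, with values given by the corresponding sums. These operations are monotone and extend by continuity to all gauges. For a subspace $W$ with a fixed basis, put $\operatorname{vol}_W\chi=\chi(w_1\wedge\dots\wedge w_k)$. A change of basis adds a constant independent of $\chi$. Over a trivially valued field, this agrees with the definition in Section 2.

The *midpoint* of two gauges is obtained by averaging their values on a common orthogonal basis. It is the largest gauge below $(\chi+\chi')/2$. Hence it is well defined, monotone, and continuous under decreasing limits that are bounded below. It commutes with duality. In the common basis, $\operatorname{vol}_W$ is a maximum of affine functions of the weights, which proves (3.1).

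Finally, a gauge on $\mathcal M_z^m$ extends to $\mathbb F_z^m$ by keeping an orthogonal basis and its values. Using common orthogonal bases, one sees that this extension respects inequalities, maxima, duals, and midpoints.
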